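# Heterogeneous extremes when the censoring tail depends on the covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrals of the joint tail distribution of a right-censored response and random covariates are studied when the censoring mechanism, including its tail index, varies with the covariates. The extreme Kaplan–Meier integral is then inconsistent in general. We extend it by redistributing the censored mass locally, and prove a decomposition into exchangeable sums which reduces to that of Bladt and Øhlenschlæger when censoring is free of covariates. Neither truncation nor regularity of the covariate distribution is required. For Pareto-type tails, the usual requirement that fewer than half of the extremes be censored is needed only at the covariates producing the largest observations, provided that the number $k$ of order statistics stays below an explicit power of the sample size. Above that power, no estimator is uniformly $\sqrt k$-consistent. We also determine the minimax exponent for the distribution given a large response, for arbitrary smooth tail index functions.

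*MSC classes:* Primary 62G32; secondary 62N02, 62G20.

*Keywords:* extreme values, covariate-dependent censoring, exchangeable decomposition, redistribution to the right, minimax rates.

## 1. Introduction

The covariates that make a response large often also determine how strongly it is censored. Insurance claims in some lines of business are both larger and slower to settle than in others. In a medical cohort, age affects survival as well as loss to follow-up. The largest recorded values may then come from one subpopulation while the largest true values come from another.

Bladt and Øhlenschlæger [3], building on Bladt and Rodionov [5] and Stute [16, 17], developed the theory of extreme Kaplan–Meier integrals with random covariates. Their main theorem writes the integral, computed from the $k$ largest of $n$ observations, as exchangeable sums plus a remainder $o_{\mathbb P}(k^{-1/2})$. The tail index of the response $Y$ may depend on the covariate $X$, but the censoring variable $C$ must be independent of $(X,Y)$. Moreover, for integrands such as the logarithm, fewer than half of the extremes may be censored at every covariate value. This paper removes the first restriction and determines how far the second can be relaxed.

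The weights have to change, since the pooled ones can be inconsistent when $C$ depends on $X$. Two features of extremes make this delicate: the probability of remaining uncensored is not bounded below, and the covariate distribution of the exceedances degenerates as the threshold grows. In Efron's description [7], the product-limit estimator passes the mass of a censored observation in equal shares to all larger ones. We pass it to larger observations with nearby covariates, through a symmetric matrix which annihilates polynomials. The symmetry makes the bias a product of two approximation errors. It also makes the weights follow the inverse censoring probabilities, which are never estimated separately.

The main result is the decomposition of the resulting integrals. It requires $\alpha+\beta>d/2$, where $d$ is the number of covariates that affect censoring, and $\alpha,\beta$ are the Hölder exponents of the censoring hazard and of a regression function. Even in the model of [3], the resulting variance is never larger than that of the pooled estimator. Two phenomena arise which have no counterpart in that model. First, heavy censoring at some covariates creates a critical number $n^{\nu^*}$ of order statistics. Secondly, conditioning on a large observation and conditioning on a large response become different problems, with different optimal rates.

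Among earlier contributions, the closest is that of Bladt and Henningsen [2]. They allow heterogeneous censoring along a deterministic design, with proportional tails and hence constant tail indices, and prove consistency of a local estimator. Stupfler [15] lets both indices depend on covariates and estimates the conditional index at a point. Without covariates, functional limit theorems are given in [4], and tail index estimation under strong censoring is treated in [12]. Outside extreme value theory, adjustment for dependent censoring is studied for instance in [13, 19], and the summands of our decomposition are the augmented inverse-probability terms of Robins and Rotnitzky [13]. The inequality $\alpha+\beta>d/2$ is familiar from missing data with observation probabilities bounded below, where it is sufficient for efficient estimation [10] and essentially necessary [14]. Several tools are borrowed. Redistribution guided by covariates goes back to Malani [11], the linear system (2.2) appears in variance estimation [8], the deletion of high-leverage points follows an idea of Dunagan and Vempala [6], and martingale methods for Kaplan–Meier integrals were used by Akritas [1].

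Section 2 introduces the setting and the estimator, and Section 3 states the results. Examples follow in Section 4 and open questions in Section 5. Appendices A and B establish a finite-sample bound, from which Appendix C derives the limit theorems. Appendix D proves the lower bounds.

## 2. Preliminaries

### 2.1. Notation and setting

We observe $n$ independent copies of $(X,Z,\delta)$, where $Z=\min\{Y,C\}$ and $\delta=1\{Y\le C\}$. Let $U=\pi(X)\in[0,1)^d$, $d\ge1$, be a known function of the covariates such that
$$C\text{ and }(X,Y)\text{ are independent given }U.\tag{2.1}$$
A constant $U$ gives the independence assumed in [3], while $U=X$ gives ordinary conditional independence. The conditional distribution functions $F_u$ and $G_u$ of $Y$ and $C$ are assumed continuous, with infinite right endpoints. Bars denote survival functions, $\bar H_u=\bar F_u\bar G_u$, and $H$ is the distribution function of $Z$. The tail counterparts are $\bar F^t_u(y)=\bar F_u(ty)/\bar F_u(t)$ and $\bar G_u^t(y)=\bar G_u(ty)/\bar G_u(t)$ for $y\ge1$. Throughout, $k\to\infty$ and $k/n\to0$.

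Let $(X^*,Y^*,C^*)$ have the law of $(X,Y/t,C/t)$ given $Z>t$. Put $U^*=\pi(X^*)$, $V^*=\min\{Y^*,C^*\}$ and $\delta^*=1\{Y^*\le C^*\}$, and let $F^t$ be the law of $(X^*,Y^*)$. This vector again satisfies (2.1), with conditional laws $F_u^t$ and $G_u^t$. Given $Z_{n-k,n}=t$, the $k$ rescaled exceedances, listed by their original labels, are independent copies of $(X^*,V^*,\delta^*)$.

For an integrand $\varphi$, define
$$m^t(u,y)=\mathbb E[\varphi(X^*,Y^*)\mid U^*=u,\ Y^*>y],$$
$$\gamma_0^t(u,y)=\frac1{\bar G_u^t(y)},\qquad \gamma_1^t(u,y)=\frac{m^t(u,y)}{\bar G_u^t(y)},\qquad \gamma_2^t(u,y)=\int_1^y\frac{m^t(u,s)}{\bar G_u^t(s)^2}\,G_u^t(ds),$$
and
$$W^t(\varphi)=\varphi(X^*,V^*)\gamma_0^t(U^*,V^*)\delta^*+\gamma_1^t(U^*,V^*)(1-\delta^*)-\gamma_2^t(U^*,V^*).$$
For constant $U$, these are the three functions and the summand of [3].

On a cube $B$, the norm $\|f\|_{\beta,B}$ adds the supremum norms of the derivatives of order at most $\lceil\beta\rceil-1$ and the Hölder seminorms, with exponent $\beta+1-\lceil\beta\rceil$, of those of highest order. We omit $B$ when it is the unit cube. Functions of $u$ may be extended in any way outside the range of $U$.

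### 2.2. Redistribution of the censored mass

Consider a censored sample of size $N\ge64$, and put
$$d_0=\lfloor d/2\rfloor,\qquad \ell=2^{\lceil\sqrt{\log N}\rceil},\qquad J=(d_0+1)\lceil\log_2N\rceil,\qquad \tilde U_i=2^{-J}\lfloor2^JU_i\rfloor .$$
The half-open dyadic cubes of side $1/\ell$ are called *cells*. For a set $g$ of indices, let $\Pi_g$ be the orthogonal projection of $\mathbb R^g$ onto the vectors $(P(\tilde U_i))_{i\in g}$, where $P$ ranges over polynomials of degree at most $d_0$. The *core* of $g$ is obtained by deleting the smallest index with $(\Pi_g)_{ii}>1/\ell$, recomputing the projection, and repeating until no such index remains. It may be empty.

**Definition 1 (Groups).** Start from the risk set $\{i:Z_i\ge s\}$ at level $s$. For $j=J,J-1,\dots,\log_2\ell$ and each dyadic cube of side $2^{-j}$, take the indices at risk with $U_i$ in that cube which are not yet grouped, and make their core a *group*. The indices left at the end are *free*.

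Given weights $w_i$ on a group $g$, set $Q=I-\Pi_g$ and
$$L_g=Q\,\mathrm{diag}(z)\,Q,\qquad\text{where }\ \sum_{j\in g}Q_{ij}^2z_j=w_i\quad(i\in g).\tag{2.2}$$
The system has a unique solution by Lemma 9. Let $L$ be the block-diagonal matrix with blocks $L_g$, and with the $1\times1$ block $w_i$ for each free index. Then $L$ is symmetric and $L_{ii}=w_i$.

**Definition 2 (Redistribution weights).** Start with all weights equal to one, and visit the observations in increasing order. An uncensored observation keeps its current weight. At a censored observation $i$, proceed as follows.

- If its cell has at least $\ell$ indices at risk, including $i$, compute $L$ at level $Z_i$ and replace $w_j$ by $w_j-L_{ij}$ for every other $j$ at risk.
- Otherwise, share $w_i$ equally among the other indices at risk in the cell, if there are any.

With the final weights, put $\hat S_N(\psi)=N^{-1}\sum_i\delta_iw_i\psi(X_i,Z_i)$.

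The weights may be negative. They depend neither on the integrand nor on any smoothness or tail parameter. We write $S_{k,n}(\varphi)$ for $\hat S_k(\varphi)$ computed from the $k$ largest observations, divided by $Z_{n-k,n}$, and their concomitants.

Suppose that $U$ is constant and that $R\ge\ell$ observations with common weight $w$ are at risk. They form one group, and $-L_{ij}=w/(R-1)$ for $i\ne j$. Both rules are then Efron's rule, so that **for constant $U$, $S_{k,n}(\varphi)$ is exactly the extreme Kaplan–Meier integral of [3]**.

### 2.3. Extreme value theory

The main decomposition needs no domain of attraction. The sharper statements concern the following model.

**Definition 3 (Smooth Pareto-type model).** Here $U=X$ has an arbitrary law with compact support $\mathcal X\subset[0,1)^d$, and
$$\bar F_u(y)=\exp\Big(-\int_1^ya(u,s)\frac{ds}s\Big),\qquad \bar G_u(y)=\exp\Big(-\int_1^yb(u,s)\frac{ds}s\Big),\qquad y\ge1.$$
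For some constant $K$, both local indices are at least $1/K$, $\|a(\cdot,s)\|_\beta\le K$ and $\|b(\cdot,s)\|_\alpha\le K$. As $s\to\infty$, they converge uniformly on the cube to $a(u)=1/\gamma_F(u)$ and $b(u)=1/\gamma_G(u)$. The integrand satisfies $\|\varphi(\cdot,y)\|_\beta\le Ky^\kappa(1+\log y)$ for some $0\le\kappa<\inf_ua(u)$.

In this model we write
$$c(u)=a(u)+b(u),\qquad p(u)=\frac{a(u)-\kappa}{c(u)},\qquad a_*=\min_{\mathcal X}a,\qquad c_*=\min_{\mathcal X}c .$$
For $\kappa=0$, $p(u)$ is the limiting proportion of uncensored extremes at $u$. The covariates of the largest observations concentrate near $\mathcal X_*=\{u\in\mathcal X:c(u)=c_*\}$. Those of the largest responses concentrate near $\{a=a_*\}$, which may be disjoint from $\mathcal X_*$.

## 3. Main results

From now on, $\alpha,\beta>0$ satisfy $\alpha+\beta>d/2$. In the following conditions, $t_0$ and $K$ are constants.

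**Condition 1 (Censoring hazard).** There are a continuous nondecreasing function $\Lambda$ and a measurable function $\lambda\ge1/K$, with $\|\lambda(\cdot,s)\|_\alpha\le K$, such that
$$\bar G_u(y)=\bar G_u(t_0)\exp\Big(-\int_{t_0}^y\lambda(u,s)\,\Lambda(ds)\Big),\qquad y\ge t_0.$$

**Condition 2 (Envelope).** There are a finite partition $\mathcal D$ of the unit cube into dyadic cubes and a function $\hat\varphi(u,y)$, continuous in $y$, such that for $t\ge t_0$ and $y\ge1$,
$$|\varphi(x,y)|\le\hat\varphi(\pi(x),y),\qquad \|m^t(\cdot,y)\|_{\beta,D}\le\hat\varphi(u,y)\quad(u\in D\in\mathcal D).$$

**Condition 3 (Finite moment).** For some $q>2$, we have $\sup_{t\ge t_0}\mathbb E(\Phi^t)^q<\infty$, where
$$\Phi^t=\sup_{1\le y\le V^*}\hat\varphi(U^*,y)/\bar G^t_{U^*}(y).$$

The partition allows $\varphi$ to contain indicators of covariate regions. If $U$ takes finitely many values, the Hölder requirements reduce to bounds.

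### 3.1. Decomposition and consistency

With $t=Z_{n-k,n}$, let $W_i^t(\varphi)$ be the value of $W^t(\varphi)$ at the $i$th exceedance, and put
$$r_{k,n}=S_{k,n}(\varphi)-\frac1k\sum_{i=1}^kW_i^t(\varphi).$$

**Theorem 1 (Main decomposition).** *Under Conditions 1–3, for every $\epsilon>0$,*
$$\lim_{n\to\infty}\ \sup_{t\ge t_0}\ \mathbb P\big(|k^{1/2}r_{k,n}|>\epsilon\mid Z_{n-k,n}=t\big)=0.$$
*Moreover,*
$$S_{k,n}(\varphi)-\int\varphi\,dF^{Z_{n-k,n}}=O_{\mathbb P}(k^{-1/2}).\tag{3.1}$$

In particular, $S_{k,n}(\varphi)$ is consistent for $\lim_t\int\varphi\,dF^t$ whenever this limit exists.

**Corollary 2 (Covariate-free censoring).** *Let $U$ be constant and let $\bar G$ be regularly varying with index $-b<0$. Suppose that, for some $a>0$ and every $\epsilon>0$, we have $\mathbb P(Y>ty\mid Y>t)\le2y^{-a+\epsilon}$ for all $y\ge1$ and large $t$. If $|\varphi(x,y)|\le Ky^\kappa$ for a real $\kappa$ with $2\kappa<a-b$, then Conditions 1–3 hold.*

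This recovers [3, Theorem 1]. There $a=1/\sup_x\gamma_F(x)$ and $b=1/\gamma_G$, and the tail bound follows by integrating the uniform Potter bounds on which that theorem rests. Its moment condition asks that
$$\int_1^\infty\hat\varphi(y)^{2+\varepsilon}y^{b-a-1+\varepsilon}dy<\infty$$
for a monotone envelope. This gives $\kappa=(a-b-\varepsilon)/(2+\varepsilon)$, which is admissible whenever $b-a<2$, and so for every nondecreasing envelope. In the remaining case, an admissible $\kappa$ comes from the same integral with the power $2$ in place of $2+\varepsilon$, whose finiteness is used in [3, Appendix C.1].

In the Pareto-type model, Conditions 1–3 hold if $p>1/2$ on all of $\mathcal X$. When $\gamma_G$ is constant, $p$ is smallest on $\mathcal X_*$. When $\gamma_G$ varies, censoring can be heavy elsewhere, and $W^t(\varphi)$ can have infinite variance at every threshold. The decomposition may nevertheless survive.

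**Theorem 3 (Decomposition under locally heavy censoring).** *In the smooth Pareto-type model, suppose that $p>1/2$ on $\mathcal X_*$. Define*
$$\vartheta^*=\max_{u\in\mathcal X:\,p(u)\le1/2}\frac{1-2p(u)}{2(1-p(u))(c(u)-c_*)},\qquad \nu^*=\frac1{1+c_*\vartheta^*},$$
*with $\vartheta^*=0$ if the set is empty. If $k=O(n^\nu)$ for some $0<\nu<\nu^*$, then $k^{1/2}r_{k,n}\to0$ in probability and (3.1) holds. If $p>1/2$ on $\mathcal X$, every intermediate sequence $k$ is allowed.*

Theorem 7 shows that the exponent $\nu^*$ cannot be improved by any estimator.

### 3.2. Central limit theorems

**Theorem 4 (Central limit theorem).** *Under Conditions 1–3, $\sigma_t^2=\operatorname{Var}W^t(\varphi)$ is bounded. If $\sigma_t^2\to\sigma^2$, then*
$$\sqrt k\Big(S_{k,n}(\varphi)-\int\varphi\,dF^{Z_{n-k,n}}\Big)\overset d\to\mathcal N(0,\sigma^2).\tag{3.2}$$
*If $C$ is independent of $(X,Y)$, the variance $\bar\sigma_t^2$ of the summand for the pooled estimator of [3] satisfies*
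$$\bar\sigma_t^2=\sigma_t^2+\int_1^\infty\mathbb P(Y^*>y)\operatorname{Var}\big(m^t(U^*,y)\mid Y^*>y\big)\frac{G^t(dy)}{\bar G^t(y)^2}.\tag{3.3}$$

For Pareto-type tails the variance is explicit, and the centering can be made deterministic.

**Theorem 5 (CLT for Pareto-type tails).** *Under the assumptions of Theorem 3, suppose that $X^*$ converges in distribution to $X^\circ$ as $t\to\infty$. Given $X^\circ$, let $Y^\circ$ have survival function $y^{-a(X^\circ)}$, and put $m^\circ(u,y)=\int_1^\infty\varphi(u,yz)a(u)z^{-a(u)-1}dz$. Then (3.2) holds with*
$$\sigma^2=\operatorname{Var}m^\circ(X^\circ,1)+\mathbb E\Big[\big(\varphi(X^\circ,Y^\circ)-m^\circ(X^\circ,Y^\circ)\big)^2(Y^\circ)^{b(X^\circ)}\Big].$$
*If also $\varphi$ is continuously differentiable in $y$ with $|\partial_y\varphi|\le Ky^{\kappa-1}$, then $Z_{n-k,n}$ may be replaced by $H^{\leftarrow}(1-k/n)$ in the centering.*

The last assertion places no further restriction on $k$. The deterministic centering in [3, Theorem 5] requires $k$ to grow more slowly than $\log^2n$.

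### 3.3. The tail of the response, and optimality

Let $\tilde F^t$ be the law of $(X,Y/t)$ given $Y>t$. It equals $F^t$ under covariate-free censoring. In general, $F^t$ is obtained from it by reweighting with $\bar G_U(t)$, so it is $\tilde F^t$ that tells which covariates drive the extremes of $Y$. To undo the reweighting, we apply Definition 2 to all $n$ observations and set
$$\tilde S_{t,n}(\varphi)=\frac{\hat S_n\big(\varphi(x,y/t)1\{y>t\}\big)}{\hat S_n\big(1\{y>t\}\big)},$$
with value zero if the denominator vanishes. For a threshold $t=n^\tau$, $\tau>0$, define
$$\rho(u)=\tau\,(a(u)-a_*)+\min\{\tfrac12,p(u)\}\,(1-\tau c(u))_+,\qquad \rho_*=\min_{\mathcal X}\rho .$$
The first term measures how little mass $\tilde F^t$ has near $u$. The second measures the precision available from the roughly $n^{1-\tau c(u)}$ exceedances observed there.

**Theorem 6 (Tail of the response).** *Consider the smooth Pareto-type model with $t=n^\tau$.*

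*(a) If $\rho_*>0$, then $\tilde S_{t,n}(\varphi)-\int\varphi\,d\tilde F^t=O_{\mathbb P}(n^{-\rho_*+\epsilon})$ for every $\epsilon>0$.*

*(b) Suppose that $p>1/2$ and $\tau c<1$ at every minimizer of $\rho$. Put*
$$v_n=\mathbb E\Big[1\{\tau c(X)<1\}\frac{\bar F_X(t)}{\bar G_X(t)}\Big],\qquad k_*=\frac{n\,\mathbb P(Y>t)^2}{v_n},$$
*and $\psi_t(x,y)=\big(\varphi(x,y/t)-\int\varphi\,d\tilde F^t\big)1\{y>t\}$. Then $k_*=n^{2\rho_*+o(1)}$ and*
$$\tilde S_{t,n}(\varphi)-\int\varphi\,d\tilde F^t=\frac1{n\,\mathbb P(Y>t)}\sum_{i=1}^nW_i^1(\psi_t)+o_{\mathbb P}(k_*^{-1/2}).$$
*For a bounded sequence $\varsigma_n$, the Lévy distance between $\mathcal N(0,\varsigma_n^2)$ and the law of $\sqrt{k_*}$ times the left-hand side tends to zero.*

For the lower bounds, fix the law of $X$, the limit functions $a,b$ and the exponent $\kappa$. Take $\varphi(x,y)=\int_1^yz^{\kappa-1}dz$, which is the Hill integrand when $\kappa=0$. Let $\mathcal P$ consist of the models with
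$$b(u,s)=b(u),\qquad \|a(\cdot,s)-a\|_\beta\le\frac{\inf a}{2(1+\log s)} .$$
The $O_{\mathbb P}$ bounds of Theorems 3 and 6(a) hold uniformly over $\mathcal P$. Indeed, their proofs use only $K$, the fixed objects, and the speed at which the local indices converge.

**Theorem 7 (Optimality).** *Let $T_n$ be any estimator based on the whole sample.*

*(a) For $t=n^\tau$ and every $\epsilon>0$,*
$$\liminf_n\ \sup_{\mathcal P}\ \mathbb P\Big(\Big|T_n-\int\varphi\,d\tilde F^t\Big|>n^{-\rho_*-\epsilon}\Big)\ge\frac12 .$$

*(b) Let $k=\lfloor n^\nu\rfloor$ with $0<\nu<1$. Suppose either that $p>1/2$ on $\mathcal X_*$ and $\nu>\nu^*$, or that $p<1/2$ somewhere on $\mathcal X_*$. Then, for some $\epsilon>0$,*
$$\liminf_n\ \sup_{\mathcal P}\ \mathbb P\Big(\Big|T_n-\int\varphi\,dF^{Z_{n-k,n}}\Big|>k^{-1/2+\epsilon}\Big)\ge\frac12 .$$

## 4. Applications

The examples have two equally likely classes, exact Pareto distributions within each class, and $\kappa=0$.

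### 4.1. Comparison with the pooled estimator

Let $(a,b)=(3,2)$ in the first class and $(4,1)$ in the second, and let $\varphi$ be the indicator of the first class. Then $Z$ is independent of $(X,\delta)$, so $\int\varphi\,dF^t=1/2$, while $\int\varphi\,d\tilde F^t\to1$. Given all the pairs $(Z_i,\delta_i)$, an uncensored observation belongs to the first class with probability $3/7$. The pooled estimator takes values in $[0,1]$ and therefore has expectation at most $3/7$. It is inconsistent for both targets, whereas Theorems 3 and 6 apply.

If instead both classes have the same $(a,b)$ with $a>b$, the model of [3] holds. By (3.3), the pooled variance exceeds ours by the factor $a/(a-b)$, which is unbounded as the censored proportion approaches one half.

### 4.2. A risky class hidden by censoring

Let $(a,b)=(2,1)$ in the first class and $(1,3)$ in the second. The largest observations come from the first class. The largest responses come from the second, where three quarters of the extremes are censored. For $k=o(n^{1/4})$, the second class is absent from the top $k$ observations with probability tending to one.

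Here $\vartheta^*=1/3$ and $\nu^*=1/2$. The Gaussian limit (3.2) holds for $k=\lfloor n^\nu\rfloor$ with $\nu<1/2$, and for the Hill integrand its rate is unattainable when $\nu>1/2$. For $\tau<1/4$, the estimator $\tilde S_{t,n}$ identifies the second class as the source of the extremes, and the minimax exponent is $\rho_*=1/4-\tau$.

## 5. Conclusion and outlook

The exchangeable decomposition extends to censoring tails that vary with the covariates, once censored mass is redistributed locally. For Pareto-type tails, the two tail index functions determine both the admissible number of order statistics and the optimal rate for the tail of the response.

The boundary $\nu=\nu^*$ and the range $\alpha+\beta\le d/2$ are not treated. Neither is the bias between $F^t$ and its limit. The class $\mathcal P$ imposes no polynomial second-order condition, and such a condition could permit faster rates through extrapolation. Finally, $\ell$ was chosen for the asymptotic theory, and finite-sample performance has not been studied.

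## Appendix A. Bounds for groups and transfers

In Appendices A and B, $N$ is large and $\lesssim$ hides constants depending only on $d,\alpha,\beta,K$ and the moment exponent $q$. Note that $\ell=N^{o(1)}$, and that every power of $\log N$ is $o(\ell^\epsilon)$ for each $\epsilon>0$. Since $d_0+1>d/2$, we may lower the exponents and assume $\alpha,\beta\le d_0+1$.

If $i$ belongs to a group formed in a cube of side $h'$, put $h_i=\max\{h',1/N\}\le1/\ell$. If $i$ is free, put $h_i=1$.

**Lemma 8 (Size of the groups).** *Passing to a core deletes $O(\ell\log N)$ indices. For every risk set, there are $O(\ell^{d+1}\log N)$ free indices, and $\sum_ih_i^d\lesssim\ell^{d+2}$.*

*Proof.* Let $\mathbf x_i$ be the integer vector of monomials of degree at most $d_0$ in $2^J\tilde U_i$, and let $\Gamma=\sum_{i\in g}\mathbf x_i\mathbf x_i^\top$. Then $(\Pi_g)_{ii}=\mathbf x_i^\top\Gamma^+\mathbf x_i$. The product of the nonzero eigenvalues of $\Gamma$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore an integer between $1$ and $N^{O(1)}$.

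Deleting an index with $(\Pi_g)_{ii}=1$ lowers the rank, which can happen only $O(1)$ times. By the determinant lemma on the range of $\Gamma$, any other deletion multiplies the product by $1-(\Pi_g)_{ii}<1-1/\ell$. Hence there are $O(\ell\log N)$ deletions at each rank.

Each cube thus leaves $O(\ell\log N)$ indices ungrouped, which bounds the number of free indices. At a level $j<J$, each of the $2^{jd}$ cubes receives $O(\ell\log N)$ indices from its children. A level with $2^{-j}>1/N$ therefore contributes $O(\ell\log N)$ to $\sum h_i^d$, and there are $O(\log N)$ such levels. The finer levels contribute at most $N^{1-d}\le1$ in total. ∎

**Lemma 9 (Transfers).** *Let $g$ be a group in the cell $B$, with common value $h$ of the $h_i$, and put $\bar w=\max_g|w_i|$. The system (2.2) has a unique solution, and*
$$|L_{ij}|\le6\bar w/\ell\quad(i\ne j),\qquad \sum_j|L_{ij}|\lesssim\bar w\log N.\tag{A.1}$$
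*Identify a function $f$ with the vector $(f(U_i))_{i\in g}$. Then, for $\gamma\in\{\alpha,\beta\}$,*
$$|(L_gf)_i|\lesssim\bar w\,h^\gamma\|f\|_{\gamma,B}\log N,\qquad |f_1^\top L_gf|\lesssim h^\alpha\|f_1\|_{\alpha,B}\sum_{i\in g}|(L_gf)_i|.\tag{A.2}$$

*Proof.* Write $\Pi=\Pi_g$, so that $\sum_j\Pi_{ij}^2=\Pi_{ii}\le1/\ell$. The absolute row sums of $I-(Q_{ij}^2)$ equal
$$1-(1-\Pi_{ii})^2+\Pi_{ii}(1-\Pi_{ii})\le3/\ell\le1/2.$$
So $z$ exists, is unique, and satisfies $\max|z_j|\le2\bar w$. Expand $Q\,\mathrm{diag}(z)\,Q$ with $Q=I-\Pi$. Off the diagonal, each of the three terms containing $\Pi$ is at most $2\bar w/\ell$ in modulus, by Cauchy–Schwarz.

At level $J$ the rounded covariates in a group coincide, so $\sum_j|\Pi_{ij}|=1$. At the other levels $|g|\lesssim\ell\log N$, so $\sum_j|\Pi_{ij}|\le(|g|/\ell)^{1/2}\lesssim(\log N)^{1/2}$. Submultiplicativity of the maximal absolute row sum completes (A.1).

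Let $P$ be a Taylor polynomial of $f$, of degree $\lceil\gamma\rceil-1\le d_0$, in the cube where $g$ was formed. This cube contains both $U_i$ and $\tilde U_i$, and $2^{-J\min\{\gamma,1\}}\le N^{-\gamma}$. Hence
$$|f(U_i)-P(\tilde U_i)|\lesssim h^\gamma\|f\|_{\gamma,B}.$$
The matrix $L_g$ annihilates $(P(\tilde U_i))_i$ from either side, which gives (A.2). ∎

## Appendix B. A finite-sample decomposition

We use three standard inequalities for a local martingale $M$ started at zero; see [9, Section 1.9] and [18].

- For $q\ge1$, $\mathbb E\sup|M|^q\lesssim\mathbb E[M]_\infty^{q/2}$ (Burkholder–Davis–Gundy).
- If $M$ is locally square integrable, $\mathbb E\sup|M|\le3\,\mathbb E\langle M\rangle_\infty^{1/2}$ (Lenglart).
- If $|\Delta M|\le b_0$ and $\langle M\rangle_\infty\le v_0$, then $\mathbb P(\sup|M|>x)\le2\exp\{-x^2/(2v_0+2b_0x)\}$ (Bernstein).

Consider $N$ independent copies of a vector satisfying (2.1), with $Y,C>1$ and with Condition 1 holding for $t_0=1$. For an integrand $\psi$, put $m(u,s)=\mathbb E[\psi(X,Y)\mid U=u,Y>s]$ and $W_i=W_i^1(\psi)$. Let $\hat\psi(u,s)$ be continuous in $s$. Suppose that it dominates $|\psi(x,s)|$ when $\pi(x)=u$, and that it dominates $\|m(\cdot,s)\|_{\beta,B}$ for the cell $B\ni u$. Define
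$$\Phi_i=\sup_{1\le s\le Z_i}\frac{\hat\psi(U_i,s)}{\bar G_{U_i}(s)},\qquad \Sigma_q=\mathbb E\Big(\sum_{i=1}^N\Phi_i^q\Big)^{1/q}.$$
The quantity $\Sigma_q$ is nonincreasing in $q\ge1$, and $\Sigma_q\le(N\,\mathbb E\Phi^q)^{1/q}$.

**Proposition 10 (Finite-sample decomposition).** *Suppose that $\mathbb E\Phi<\infty$.*

*(a) We have $\mathbb E[W\mid U]=m(U,1)$, $\mathbb E|\sum_i(W_i-\mathbb E\psi)|\lesssim\Sigma_2$, and $\mathbb E|W|^q\lesssim\mathbb E\Phi^q$ for $q\ge1$. If $\mathbb E\Phi^2<\infty$, then*
$$\mathbb E[W^2\mid U]=m(U,1)^2+\mathbb E\Big[\frac{(\psi(X,Y)-m(U,Y))^2}{\bar G_U(Y)}\Bigm|U\Big].\tag{B.1}$$

*(b) Let $q>2$ satisfy $1-1/q\le(\alpha+\beta)/d$, and put $\eta=\min\{1/4,\alpha/2,\beta/2\}$. There is an event $\Omega_N$ of probability at least $1-2/N$ such that*
$$\mathbb E\Big[1_{\Omega_N}\Big|N\hat S_N(\psi)-\sum_iW_i\Big|\Big]\lesssim\ell^{-\eta}\Sigma_2+\ell^{d+3}\Sigma_q.$$

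### B.1. Martingale representation and part (a)

A subscript $j$ on $m,\lambda,\bar G$ means evaluation at $U_j$, and $\psi_j=\psi(X_j,Y_j)$. Almost surely there are no ties. Let the filtration reveal all $U_j$ at time $1$, the pair $(X_j,Y_j)$ at time $Y_j$, and $C_j$ at time $C_j$. Put $N_j^0(s)=1\{Z_j\le s,\delta_j=0\}$. We have $\mathbb E|\psi|=\mathbb E[\delta|\psi|/\bar G_U(Z)]\le\mathbb E\Phi$. By (2.1), both
$$M_j(s)=N_j^0(s)-\int_1^{s\wedge Z_j}\lambda_j\,d\Lambda,\qquad \mu_j(s)=\psi_j1\{Y_j\le s\}+m_j(s)1\{Y_j>s\}$$
are martingales, the second being the conditional expectation of $\psi_j$. They have finite variation on bounded intervals, and $m_j$ is continuous. Integration by parts gives
$$W_j=m_j(1)+\int_{(1,Z_j]}\frac{d\mu_j}{\bar G_j}.\tag{B.2}$$

The integral has a single jump, $\delta_j(\psi_j-m_j(Z_j))/\bar G_j(Z_j)$, of modulus at most $2\Phi_j$. Its quadratic variation is the square of that jump. Also $|m_j(1)|\le\Phi_j$. Part (a) follows from the Burkholder–Davis–Gundy inequality and the martingale isometry, together with symmetrization for the sum $\sum_j(m_j(1)-\mathbb E\psi)$. ∎

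### B.2. Behaviour of the weights

For a cell $B$, let $T_B$ be its $\ell$th largest observation, or $1$ if it has fewer than $\ell$. This is the stopping time at which fewer than $\ell$ observations remain in $B$. For $U_j\in B$, put $T_j=Z_j\wedge T_B$, and call $j$ *active* at $s$ if $1<s\le T_j$.

Let $w_j(s)$ be the right-continuous weight of $j$, frozen from $Z_j$ onwards. Let $L(s)$ be computed from the risk set at $s$ and the weights $w(s-)$, and set it to zero outside the active indices. This matrix is predictable. Define
$$v_j(s)=w_j(s\wedge T_j)\,\bar G_j(s\wedge T_j),\qquad A_j(s)=\int_1^s1\{j\text{ active and free}\}\,\lambda_j\,d\Lambda .$$
Choose $s_N$ with $\Lambda(s_N)-\Lambda(1)=2K\log N$. Then $\mathbb P(\max_jZ_j>s_N)\le1/N$, and Lemma 8 gives
$$\sum_jA_j(s_N)\lesssim\ell^{d+2}.\tag{B.3}$$

**Lemma 11 (The weights follow the inverse censoring probabilities).** *There are a stopping time $\omega\le s_N$ and an event $\Omega_N$ of probability at least $1-2/N$ with the following properties. For $s\le\omega$,*
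$$|v_j(s-)-e^{-A_j(s)}|\lesssim\ell^{-\eta},\tag{B.4}$$
$$|w_i(s-)|\le4/\bar G_j(s)\quad\text{for active }i,j\text{ in the same cell}.\tag{B.5}$$
*On $\Omega_N$, we have $\omega=s_N\ge\max_jZ_j$ and $\max_j\sup_s|v_j(s)|\le2$.*

*Proof.* For $s\le s_N$ and $i,j$ in one cell, $|\log(\bar G_i(s)/\bar G_j(s))|\lesssim\ell^{-\min\{\alpha,1\}}\log N$. Hence, for large $N$,
$$\bar G_i(s)\le2\bar G_j(s).\tag{B.6}$$
Let $\omega_0=s_N\wedge\inf\{s:\max_j|v_j(s)|>2\}$. Then (B.5) holds for $s\le\omega_0$.

While $j$ is active, $dw_j=-\sum_{i\ne j}L_{ij}\,dN_i^0$. Since $L$ is symmetric and $L_{jj}=w_j(s-)$, it follows that
$$dv_j=-\bar G_j\sum_{i\ne j}L_{ij}\,dM_i-\bar G_j\,(L\lambda)_j\,d\Lambda.\tag{B.7}$$
Let $\xi_j$ be the martingale term, stopped at $\omega_0$. By (A.1) and (B.5), its jumps are at most $24/\ell$ and $\langle\xi_j\rangle_\infty\lesssim\ell^{-1}\log^2N$. Bernstein's inequality yields $\mathbb P(\sup|\xi_j|>\ell^{-1/4})\le N^{-2}$ for large $N$. Put
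$$\omega=\omega_0\wedge\inf\{s:\max_j|\xi_j(s)|>\ell^{-1/4}\},\qquad \Omega_N=\{\max_jZ_j\le s_N,\ \max_j\sup|\xi_j|\le\ell^{-1/4}\}.$$

When $j$ is grouped, (A.2) gives $|\bar G_j(L\lambda)_j|\lesssim\ell^{-\alpha}\log N$. When $j$ is free, the last term of (B.7) is $-v_j\,dA_j$. Thus, on $[1,\omega_0]$,
$$v_j(s)=1+\zeta_j(s)-\int_1^sv_j\,dA_j,\qquad |\zeta_j-\xi_j|\lesssim\ell^{-\alpha}\log^2N.$$
Since $A_j$ is continuous and nondecreasing, the solution is
$$v_j(s)=e^{-A_j(s)}+\zeta_j(s)-\int_1^se^{-(A_j(s)-A_j(x))}\zeta_j(x)\,dA_j(x).$$
Therefore $|v_j(s)-e^{-A_j(s)}|\le2\sup_{x\le s}|\zeta_j(x)|$, which proves (B.4). On $\Omega_N$, the same bound gives $\max_j|v_j|<2$ on all of $[1,\omega_0]$. By right continuity, this forces $\omega=\omega_0=s_N$. ∎

### B.3. Proof of part (b)

Apply the product rule to $w_j\mu_j$ on $(1,T_j]$. The factors have no common jumps, so
$$w_j(T_j)\mu_j(T_j)=m_j(1)+\int_{(1,T_j]}w_j(s-)\,d\mu_j-\sum_{i\ne j}\int L_{ij}m_j\,dN_i^0 .$$
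Subtract $\int L_{jj}m_j\,dN_j^0$ from both sides. This cancels the left-hand side when $j$ is censored while active. Summing over $j$ and using (B.2) gives
$$N\hat S_N(\psi)-\sum_jW_j=R_1-R_2-R_3+R_4,$$
where
$$R_1=\sum_j\int_{(1,T_j]}\frac{v_j(s-)-1}{\bar G_j}\,d\mu_j,\qquad R_2=\sum_i\int(Lm)_i\,dM_i,\qquad R_3=\int\lambda^\top Lm\,d\Lambda,$$
$$R_4=\sum_{j:Z_j>T_j}\Big\{\delta_jw_j(Z_j)\psi_j-w_j(T_j)m_j(T_j)-\int_{(T_j,Z_j]}\frac{d\mu_j}{\bar G_j}\Big\}.$$
On $\Omega_N$, the first three terms equal their versions stopped at $\omega$, which we use from now on. Write $\Phi_{\max}=\max_j\Phi_j$, so that $\mathbb E\Phi_{\max}\le\Sigma_q$.

*The term $R_1$.* By (B.3), (B.4) and $(1-e^{-x})^2\le x$,
$$[R_1]\lesssim\sum_j\Phi_j^2\big(\ell^{-2\eta}+A_j(s_N)\big)\lesssim\ell^{-2\eta}\sum_j\Phi_j^2+\ell^{d+2}\Phi_{\max}^2 .$$
The Burkholder–Davis–Gundy inequality with exponent one gives the required bound.

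*The term $R_2$.* For active $i$ and $s\le\omega$, (A.2) and (B.5) give
$$|(Lm)_i|\lesssim h_i^\beta\,\Phi_i\log N.\tag{B.8}$$
For a free index this is immediate, as $h_i=1$. Separating grouped and free indices, we obtain from Lemma 8 that
$$\langle R_2\rangle\lesssim\log^3N\Big(\ell^{-2\beta}\sum_i\Phi_i^2+\ell^{d+2}\Phi_{\max}^2\Big).$$
Lenglart's inequality gives the required bound.

*The term $R_3$.* By (A.2), (B.8), the inequality $\alpha+\beta\ge d(1-1/q)$ and Hölder's inequality,
$$|\lambda^\top Lm|\lesssim\log N\sum_{i\text{ active}}h_i^{\alpha+\beta}\Phi_i\le\log N\Big(\sum_{i\text{ active}}h_i^d\Big)^{1-1/q}\Big(\sum_i\Phi_i^q\Big)^{1/q}.$$
Lemma 8 and integration up to $\omega$ yield $\mathbb E|R_3|\lesssim\ell^{d+3}\Sigma_q$.

*The term $R_4$.* It has at most $\ell^{d+1}$ summands. Work on $\Omega_N$, and let $j$ be one of the indices remaining in the cell $B$ after $T_B$. By Lemma 11 and (B.6), their total absolute weight at $T_B$ is at most $4\ell/\bar G_j(T_B)$. Equal sharing cannot increase this total, so $|\delta_jw_j(Z_j)\psi_j|\le4\ell\Phi_j$. Further, $|w_j(T_j)m_j(T_j)|\le2\Phi_j$, and
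$$\Big|\int_{(T_j,Z_j]}\frac{d\mu_j}{\bar G_j}\Big|=\Big|\frac{\mu_j(Z_j)}{\bar G_j(Z_j)}-\frac{m_j(T_j)}{\bar G_j(T_j)}-\int_{T_j}^{Z_j}\frac{m_j\lambda_j}{\bar G_j}\,d\Lambda\Big|\lesssim\Phi_j\log N.$$
Hence $|R_4|\lesssim\ell^{d+2}\Phi_{\max}$ on $\Omega_N$. ∎

## Appendix C. Proof of main results

Constants may now also depend on the fixed model, integrand and partition, but not on $n$, $k$ or $t$.

### C.1. Proof of Theorems 1 and 4 (main decomposition and CLT)

Decrease $q>2$, if necessary, so that $1-1/q\le(\alpha+\beta)/d$. Condition on $Z_{n-k,n}=t\ge t_0$, and apply Proposition 10 to the rescaled exceedances, with $N=k$. For large $k$ the cells refine $\mathcal D$, so $\hat\varphi$ is an admissible envelope. By Condition 3, $\Sigma_2\lesssim k^{1/2}$ and $\Sigma_q\lesssim k^{1/q}$. Markov's inequality gives, uniformly in $t$,
$$\mathbb P(|k^{1/2}r_{k,n}|>\epsilon\mid Z_{n-k,n}=t)\lesssim k^{-1}+\epsilon^{-1}\big(\ell^{-\eta}+\ell^{d+3}k^{1/q-1/2}\big)\to0 .$$

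Conditionally, the $W_i^t(\varphi)$ are independent, with mean $\int\varphi\,dF^t$ and uniformly bounded $q$th moments. Since $Z_{n-k,n}\to\infty$ in probability, (3.1) follows. If $\sigma_t^2\to\sigma^2$, Lyapunov's theorem applies along every sequence $t_n\to\infty$, which gives (3.2).

For (3.3), use the notation of Appendix B. Since $\int dM/\bar G_U=1-\delta/\bar G_U(Z)$,
$$W=\psi(X,Y)-\int\frac{\psi(X,Y)-m(U,s)}{\bar G_U(s)}\,dM(s).$$
Given $(X,Y)$, the process $M$ is still a martingale, and the integrand is bounded on $[1,Y]$. Consequently,
$$\operatorname{Var}W=\operatorname{Var}\psi(X,Y)+\mathbb E\int_1^Y\big(\psi(X,Y)-m(U,s)\big)^2\frac{G_U(ds)}{\bar G_U(s)^2}.$$
When $G_U$ does not depend on $U$, apply this formula to $U$ and to a constant. The law of total variance, given $Y>s$, yields (3.3). ∎

### C.2. Verification of the conditions, and proof of Corollary 2

**Lemma 12 (Moments).** *Let $a,b$ be bounded away from zero and infinity on a set $D$. Suppose that, for every $\epsilon>0$ and all large $t$,*
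$$\bar F_u^t(y)\le2y^{-a(u)+\epsilon},\qquad \tfrac12y^{-b(u)-\epsilon}\le\bar G_u^t(y)\le2y^{-b(u)+\epsilon}\qquad(u\in D,\ y\ge1).$$
*Let $\hat\varphi(u,y)\lesssim y^\kappa(1+\log y)$ and $p=(a-\kappa)/(a+b)$. If $q\ge1$ and $1-1/q<\inf_Dp$, then $\mathbb E[(\Phi^t)^q\mid U^*=u]$ is bounded over $u\in D$ and large $t$.*

*Proof.* Given $U^*=u$, we have $\Phi^t\lesssim1+(V^*)^{\kappa+b(u)+2\epsilon}$, and the survival function of $V^*$ is at most $4y^{-a(u)-b(u)+2\epsilon}$. Moreover, $q(\kappa+b)=q(1-p)(a+b)$ is uniformly smaller than $a+b$. It remains to take $\epsilon$ small. ∎

*Proof of Corollary 2.* Take $d=\alpha=\beta=1$, $\Lambda=-\log\bar G$ and $\lambda=1$, and extend all functions of $u$ as constants. Since $\kappa<a$, the tail bound gives $|m^t(y)|\lesssim y^\kappa$, so Condition 2 holds. The inequality $2\kappa<a-b$ means $p>1/2$. Potter's bounds for $\bar G$ and Lemma 12 give Condition 3. ∎

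In the smooth Pareto-type model, Condition 1 holds with $\Lambda=\log$ and $\lambda=b$. The tail bounds of Lemma 12 follow from the uniform convergence of the local indices. Hölder norms are submultiplicative up to a constant, and the chain rule gives, on any subcube $B$,
$$\|e^f\|_{\beta,B}\lesssim(1+\|f\|_{\beta,B})^{\lceil\beta\rceil}\sup_Be^f.\tag{C.1}$$
Now $\|\log\bar F^{ty}_{\cdot}(z)\|_\beta\le K\log z$, and
$$m^t(u,y)=\int_1^\infty\varphi(u,yz)\,a(u,tyz)\,\bar F_u^{ty}(z)\frac{dz}z .$$
As $\kappa<\inf a$, Condition 2 holds for large $t_0$, with $\hat\varphi$ a multiple of $y^\kappa(1+\log y)$. For a union $D$ of dyadic cubes, it also holds for $\varphi1_D$, with envelope $\hat\varphi1_D$.

The limits $a,b$ are continuous, and every neighbourhood of a point of $\mathcal X$ has positive probability. Hence, uniformly in $u$,
$$\bar F_u(t)=t^{-a(u)+o(1)},\quad \bar H_u(t)=t^{-c(u)+o(1)},\quad \mathbb P(Y>t)=t^{-a_*+o(1)},\quad \bar H(t)=t^{-c_*+o(1)}.\tag{C.2}$$
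In particular, $c(X^*)\to c_*$ in probability and $Z_{n-k,n}=(n/k)^{1/c_*+o_{\mathbb P}(1)}$.

### C.3. Proof of Theorem 3 (locally heavy censoring)

If $p>1/2$ on $\mathcal X$, Lemma 12 gives Condition 3 and Theorem 1 applies. Otherwise, choose $\vartheta^*<\vartheta<(1/\nu-1)/c_*$. With probability tending to one, $Z_{n-k,n}\ge k^\vartheta$, so we may condition on a threshold $t\ge k^\vartheta$. On the compact set $\mathcal X_0=\{u\in\mathcal X:p(u)\le1/2\}$, we have $c>c_*$ and, by the definition of $\vartheta^*$,
$$(1-p(u))\big(1-\vartheta(c(u)-c_*)\big)<1/2.\tag{C.3}$$

Fix a small $\epsilon>0$ and a dyadic partition on whose cubes $p$ and $c$ oscillate by less than $\epsilon$. Let $D_0$ be the union of the cubes whose closures miss $\mathcal X_0$. By compactness, $\inf_{D_0\cap\mathcal X}p>1/2$. Thus $\varphi1_{D_0}$ satisfies Conditions 1–3 and is covered by Theorem 1.

For any other cube $D$, choose $u_D\in\bar D\cap\mathcal X_0$ and define $q_D\in[1,2]$ by $1/q_D=1-p(u_D)+\epsilon$. For the integrand $\varphi1_D$, Lemma 12 and (C.2) give
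$$\Sigma_q\le\Sigma_2\le\Sigma_{q_D}\lesssim\big(k\,\mathbb P(X^*\in D)\big)^{1/q_D}\le k^{\{1-\vartheta(c(u_D)-c_*-2\epsilon)\}\{1-p(u_D)+\epsilon\}}.$$
By (C.3), the exponent is below $1/2$ if $\epsilon$ is small enough. Proposition 10 then shows that both the remainder and the centred average belonging to $\varphi1_D$ are $o_{\mathbb P}(k^{-1/2})$. There are finitely many cubes, and all terms are linear in the integrand. ∎

### C.4. Proof of Theorem 5 (CLT for Pareto-type tails)

By the preceding proof, it suffices to treat $\varphi1_{D_0}$. For each $y$, the functions $m^t(u,y)$ and $\bar G_u^t(y)$, and the density of $F_u^t$, converge uniformly in $u$ to their Pareto counterparts. On $D_0\cap\mathcal X$, the quantity $a-b-2\kappa=(2p-1)c$ is bounded away from zero. The integrand in (B.1), including the density, is therefore $O(y^{-1-\epsilon})$ there for some $\epsilon>0$.

The first two conditional moments of $W^t$ thus converge uniformly on $D_0\cap\mathcal X$ to bounded continuous limits. The set $D_0$ contains a neighbourhood of $\mathcal X_*$ in $\mathcal X$, and $X^\circ\in\mathcal X_*$ almost surely. So the variance converges to the stated $\sigma^2$, and Theorem 4 applies.

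For the centering, put $\theta(t)=\int\varphi\,dF^t=\mathbb E[\bar H_X(t)m^t(X,1)]/\bar H(t)$, and note that
$$m^t(u,1)=\varphi(u,1)+\int_1^\infty\partial_y\varphi(u,y)\bar F_u^t(y)\,dy.$$
For large $t$, the function $\theta$ is locally Lipschitz, and almost everywhere
$$t\theta'(t)=\mathbb E\int_1^\infty\partial_y\varphi(X^*,y)\big(a(X^*,t)-a(X^*,ty)\big)\bar F^t_{X^*}(y)\,dy-\operatorname{Cov}\big(m^t(X^*,1),\,a(X^*,t)+b(X^*,t)\big).$$
The first term tends to zero by the uniform convergence of $a(\cdot,s)$. The second does too, since $m^t(\cdot,1)$ is bounded and $a(X^*,t)+b(X^*,t)\to c_*$ in mean.

The latter convergence also gives $-t\bar H'(t)/\bar H(t)\to c_*$. As $(n/k)\bar H(Z_{n-k,n})=1+O_{\mathbb P}(k^{-1/2})$, we obtain $\log\big(Z_{n-k,n}/H^\leftarrow(1-k/n)\big)=O_{\mathbb P}(k^{-1/2})$. The two centerings therefore differ by $o_{\mathbb P}(k^{-1/2})$. ∎

### C.5. Proof of Theorem 6 (tail of the response)

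We apply Proposition 10 with $N=n$, to $\psi=\psi_t$ and to $\psi=1\{y>t\}$. The constants $\int\varphi\,d\tilde F^t$ are bounded. For $s\le t$,
$$m(u,s)=m(u,t)\,\bar F_u(t)/\bar F_u(s).$$
The logarithm of the last ratio has $\beta$-norm $O(\log n)$, so its oscillation on a cell tends to zero. By (C.1), an admissible envelope is a multiple of $(\log n)^{\lceil\beta\rceil}$ times
$$1\{s\le t\}\frac{\bar F_u(t)}{\bar F_u(s)}+1\{s>t\}(s/t)^\kappa\big(1+\log(s/t)\big).$$
Hence $\Phi\lesssim(\log n)^{\lceil\beta\rceil}\Phi'$, where
$$\Phi'=\frac{\bar F_X(t)}{\bar H_X(Z\wedge t)}+1\{Z>t\}\frac{\Phi^t}{\bar G_X(t)},$$
and $\Phi^t$ is evaluated at $(X,Z/t)$. Given $X$, the variable $\bar H_X(Z)$ is uniform. Together with Lemma 12, this gives
$$\mathbb E[(\Phi')^{q'}\mid X=u]\lesssim\bar F_u(t)^{q'}\bar H_u(t)^{1-q'}\log n,\qquad u\in D,\tag{C.4}$$
whenever $q'\ge1$ and $1-1/q'<\inf_Dp$. The logarithm is unnecessary for $q'=2$. By (C.2),
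$$\frac{\big(n\,\mathbb E[\Phi^{q'}1_D(X)]\big)^{1/q'}}{n\,\mathbb P(Y>t)}\le\sup_{u\in D\cap\mathcal X}n^{-\tau(a(u)-a_*)-(1-1/q')(1-\tau c(u))+o(1)}.\tag{C.5}$$

*Part (a).* Fix a small $\epsilon>0$ and a dyadic partition on whose cubes $a,c,p$ oscillate by less than $\epsilon$. In each cube $D$ meeting $\mathcal X$, choose $u_D\in D\cap\mathcal X$. If $\tau c(u_D)\ge1$, take $q'=1$. Otherwise, take $1-1/q'=\min\{1/2,p(u_D)\}-\epsilon$. In both cases $q'\le2$, and (C.5) is at most $n^{-\rho(u_D)+O(\epsilon)}$. Proposition 10 yields
$$\frac{\hat S_n(\psi1_D)-\mathbb E[\psi1_D]}{\mathbb P(Y>t)}=O_{\mathbb P}\big(n^{-\rho(u_D)+O(\epsilon)}\big).\tag{C.6}$$
Sum over $D$. As $\rho_*>0$, we get $\hat S_n(1\{y>t\})/\mathbb P(Y>t)\to1$ in probability. Part (a) follows because $\mathbb E\psi_t=0$ and
$$\tilde S_{t,n}(\varphi)-\int\varphi\,d\tilde F^t=\frac{\hat S_n(\psi_t)}{\hat S_n(1\{y>t\})}.$$

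*Part (b).* By (C.2),
$$\frac{\bar F_u(t)/\bar G_u(t)}{n\,\mathbb P(Y>t)^2}=n^{-2\{\tau(a(u)-a_*)+(1-\tau c(u))/2\}+o(1)}.$$
Where $\tau c<1$, the expression in braces is at least $\rho(u)$, with equality near the minimizers of $\rho$. Thus $k_*=n^{2\rho_*+o(1)}$.

In a fine dyadic partition, let $D_1$ be the union of the cubes whose closures contain a minimizer. For some $\epsilon_0>0$, we have $p\ge1/2+\epsilon_0$ and $\tau c\le1-\epsilon_0$ on $D_1$, while $\inf_{\mathcal X\setminus D_1}\rho>\rho_*$. Refine the partition outside $D_1$. By (C.5), (C.6) and Proposition 10(a), this region contributes $o_{\mathbb P}(k_*^{-1/2})$ to both sides of the asserted decomposition, after centering.

For $\psi_t1_{D_1}$, choose $q>2$ with $1-1/q<\min\{1/2+\epsilon_0,(\alpha+\beta)/d\}$. Then (C.4) and (C.5) give
$$\Sigma_2\lesssim(\log n)^{\lceil\beta\rceil}\sqrt{nv_n},\qquad \big(n\,\mathbb E[\Phi^q1_{D_1}]\big)^{1/q}\le n^{-(1/2-1/q)\epsilon_0+o(1)}\sqrt{nv_n}.$$
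By Proposition 10(b), $n\hat S_n-\sum_iW_i=o_{\mathbb P}(\sqrt{nv_n})$ for this integrand.

The second moment in (B.1) involves only the values of $m$, and not its derivatives. It is therefore at most a multiple of $\mathbb E[(\Phi')^21_{D_1}]\lesssim v_n$, so $\varsigma_n^2=\operatorname{Var}W^1(\psi_t1_{D_1})/v_n$ is bounded. The $q$th moment bound is Lyapunov's condition for $\sum_i(W_i-\mathbb EW_i)/\sqrt{nv_n}$. It gives the normal limit along every subsequence on which $\varsigma_n$ converges. Since $\sqrt{nv_n}/(n\,\mathbb P(Y>t))=k_*^{-1/2}$, Slutsky's lemma completes the proof. ∎

## Appendix D. Proof of Theorem 7 (optimality)

Let $P_0\in\mathcal P$ be the exact Pareto model, with $a(u,s)=a(u)$. Fix $u_0\in\mathcal X$ and a small $\varepsilon>0$. Let $\chi$ be smooth with values in $[0,1]$, equal to one near $u_0$, and supported where $a$ and $b$ are within $\varepsilon$ of their values at $u_0$. For a level $z$ which is a positive power of $n$, let $P_1$ have local index
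$$a_1(u,s)=a(u)+\Delta\,\chi(u)1\{z\le s\le2z\},\qquad \Delta=n^{-\varepsilon}\min\big\{1,(nz^{-c(u_0)+2\varepsilon})^{-1/2}\big\}.$$
For large $n$, $P_1\in\mathcal P$. The Kullback–Leibler divergence between the laws of the two observed samples is
$$n\,\mathbb E_0\int_1^Z\Big(a\log\frac a{a_1}-a+a_1\Big)\frac{ds}s\lesssim n\Delta^2z^{-c(u_0)+2\varepsilon}\le n^{-2\varepsilon}.$$
Their total variation distance thus tends to zero.

Suppose that the two targets, which may be functions of the data, differ by more than $2x_n$ with $P_0$-probability tending to one. On that event, $T_n$ is farther than $x_n$ from at least one of them. The two error probabilities then sum to at least $1-o(1)$. It remains to separate the targets.

For $t\le z$, the functions $\bar F_u(t)$ and $\bar H_u(t)$ are the same under both models. Passing from $P_0$ to $P_1$ does not increase
$$m^t(u,1)=\int_1^\infty y^{\kappa-1}\bar F_u^t(y)\,dy$$
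at any $u$. Where $\chi=1$, the range $y>2z/t$ alone lowers it by at least a multiple of $\Delta(z/t)^{\kappa-a(u)}$. Under $P_0$, we have $\mathbb P(Y>t)\le t^{-a_*}$ and $\bar H(t)\le t^{-c_*}$. The targets therefore differ by at least
$$n^{-O(\varepsilon)}\,\Delta\,(z/t)^{\kappa-a(u_0)}\times\begin{cases}t^{-(a(u_0)-a_*)}&\text{for }\tilde F^t,\\ t^{-(c(u_0)-c_*)}&\text{for }F^t.\end{cases}\tag{D.1}$$

*Part (a).* Let $u_0$ minimize $\rho$. If $p(u_0)\ge1/2$ or $\tau c(u_0)\ge1$, take $z=t$. Otherwise take $z=n^{1/c(u_0)}$, for which
$$\Delta\ge n^{-O(\varepsilon)},\qquad (z/t)^{\kappa-a(u_0)}=\big(nt^{-c(u_0)}\big)^{-p(u_0)}.$$
In both cases (D.1) is at least $n^{-\rho_*-O(\varepsilon)}$, and $\varepsilon$ is arbitrary.

*Part (b).* Under $P_0$, we have $Z_{n-k,n}=k^{\vartheta+o_{\mathbb P}(1)}$ with $\vartheta=(1/\nu-1)/c_*$. Under either hypothesis, there is $u_0\in\mathcal X$ such that
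$$(1-p(u_0))\,e_0>\tfrac12,\qquad\text{where }e_0=1-\vartheta(c(u_0)-c_*)>0.$$
At $t=Z_{n-k,n}$, we have $nt^{-c(u_0)}=k^{e_0+o_{\mathbb P}(1)}$. Hence $z=n^{1/c(u_0)}$ exceeds $t$ with probability tending to one, and (D.1) is at least
$$k^{(1-p(u_0))e_0-1-O(\varepsilon)+o_{\mathbb P}(1)}.$$
For small $\varepsilon$, the exponent exceeds $-1/2$ by a fixed amount. ∎
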